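# Planning in POMDPs with Low Return Occupancy: Nearly the Monte Carlo Rate for Almost Every Reward

Claude

*Autonomous unpublished manuscript*

## Abstract

General bounds on the cost of solving a discounted POMDP to accuracy $\epsilon$ have an exponent that grows with the number of states or with the horizon. We show that both effects leave the exponent for almost every reward function, provided the POMDP has low *return occupancy*: the process is unlikely to return soon to the states it probably occupies now. For any $\delta>0$, if the return occupancy is below a threshold depending only on $\delta$, the discount factor and the number of actions, then $O(\epsilon^{-2-\delta})$ belief updates estimate the optimal value. An $\epsilon$-optimal policy can be executed with $O(\epsilon^{-1/2-\delta})$ expected updates per step. Every POMDP meets the condition once it is given a sufficiently long finite clock, with small random rewards that repeat with the clock. For planners that use a simulator, we show that the exponent 2 is optimal and that the condition cannot simply be dropped. We also give POMDPs that meet the condition on which $\alpha$ vector backups need an exponent linear in the number of states, for an open set of rewards.

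## 1 INTRODUCTION

The cost of approximately solving a partially observable Markov decision process (POMDP) is usually bounded in one of two ways. Covering the reachable beliefs gives a power of $1/\epsilon$ that grows with their dimension [Pineau et al., 2003, Hsu et al., 2007]. Expanding the search tree gives a power that grows with the branching factor and the effective horizon. These are the curses of dimensionality and of history.

Smith and Simmons [2005] combined the two arguments by weighting each belief according to its depth. They would have preferred to weight beliefs by *discounted occupancy*, which also accounts for probability, but their proofs did not extend to it. This paper asks how much can be gained from occupancy. For a class of POMDPs that is itself defined by occupancy, the answer is that both curses can be removed from the accuracy exponent.

Sampling observations is the first step. It removes the dependence on the number of states [Kearns et al., 2002], and multilevel sampling makes the cost polynomial in $1/\epsilon$ [Beck et al., 2025]. Two recent preprints continue the study of such local planning [arXiv:2612.24076, arXiv:2612.32437]. But with $A$ actions and discount factor $\gamma$, the worst-case exponent of a planner that uses a simulator is at least

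$$\kappa_0=\frac{\log A}{\log(1/\gamma)},$$

because one good action sequence can hide among many equal ones [Kearns et al., 2002, Bubeck and Munos, 2010]. Horizon-independent exponents are known if one assumes that near ties between actions are rare [Grill et al., 2016], or replaces the objective with a regularized one [Grill et al., 2019]. Informative observations also help, giving quasipolynomial time [Golowich et al., 2022].

We prove that near ties are rare when the rewards are slightly random and return occupancy is low. This is a smoothed analysis in the sense of [Spielman and Teng, 2004]. Such analyses exist for finite MDPs and games [Christ and Yannakakis, 2023, Loff and Skomra, 2024, 2026, Asadi et al., 2026], where each decision has its own random parameter. The difficulty in a POMDP is that finitely many rewards are shared by infinitely many beliefs. Near ties can therefore survive any perturbation, and they are strongly dependent. We bound how many can occur *along one likely history*.

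Suppose the reward noise has width $\sigma$, and the return occupancy, measured on sets of at most $q$ noise cells (§2.1), is below a threshold $\omega_0(A,\gamma,\delta)$. We obtain the following results.

- The optimal value of the perturbed POMDP can be estimated with $C(q/\sigma)^{\kappa}\epsilon^{-2-\delta}$ belief updates (Theorem 2). Neither $C$ nor $\kappa$ depends on the number of states or observations, and $\kappa/\kappa_0\to1$ as $A\to\infty$. The curse of history is thus paid at the noise level, and no longer at the target accuracy.
- For almost every perturbation, regret $\epsilon$ costs $O(\epsilon^{-1/2-\delta})$ expected updates per step (Theorem 3).
- A planner that uses a simulator needs $\Omega(\sigma^{2-\kappa_0}\epsilon^{-2})$ calls to estimate the value (Theorem 4).
- An $\alpha$ vector lower bound can need $\epsilon^{-\Omega(|\mathcal S|)}$ backups under the same assumptions (Theorem 5).

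## 2 POMDP BACKGROUND

A POMDP has finite sets of states $\mathcal S$, actions $\mathcal A$ and observations $\mathcal Z$, probabilities $\Pr(s',z\mid s,a)$, rewards $R(s,a)\in[0,1]$, a discount factor $\gamma\in(0,1)$, and an initial belief $b_0$. We write $A=|\mathcal A|\ge2$ and $H=1/(1-\gamma)$. Policies may be randomized and history dependent. Values are normalized to lie in $[0,1]$:

$$J^\pi(b)=(1-\gamma)\,E\Big[\sum_{t\ge0}\gamma^tR(s_t,a_t)\ \Big|\ b,\pi\Big].$$

Let $V^*(b)=\sup_\pi J^\pi(b)$, and let $Q^*(b,a)$ be the supremum over policies that begin with $a$. The *gap* of $a$ at $b$ is $V^*(b)-Q^*(b,a)$. Telescoping Bellman's equation gives

$$\operatorname{Reg}(\pi):=V^*(b_0)-J^\pi(b_0)=\sum_{t\ge0}\gamma^tE^\pi[\operatorname{gap}(b_t,a_t)].\tag{1}$$

These definitions and (1) apply equally to arbitrary real rewards.

We measure cost in *simulator calls*. A call at $(b,a)$ returns the expected reward $R(b,a)$ and the updated belief for an observation drawn from $\Pr(z\mid b,a)$. Given the model, this is one belief update and takes $O(|\mathcal S|^2+|\mathcal S||\mathcal Z|)$ arithmetic operations.

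### 2.1 RANDOM REWARDS AND RETURN OCCUPANCY

Partition the states into *cells* and fix $\sigma\in(0,1]$. The reward is

$$R(s,a)=R_0(s,a)+\theta(\operatorname{cell}(s),a),$$

where $R_0\in[0,1-\sigma]$ is arbitrary and the entries of $\theta$ are independent and uniform on $[0,\sigma]$. The noise is drawn once, before planning. All values and regrets refer to the resulting stationary POMDP. With singleton cells and $\sigma=1$, "almost every $\theta$" means "almost every reward function."

For a set of states $X$, define its maximal discounted occupancy from $b$, without and with the current step:

$$O^+(b,X)=\sup_\pi\sum_{t\ge1}\gamma^t\Pr(s_t\in X\mid b,\pi),\qquad O(b,X)=b(X)+O^+(b,X).$$

**Definition 1.** A POMDP has *return occupancy at most $\omega$, with masks of size $q$*, if every reachable belief $b$ has a *mask* $X(b)$, a union of at most $q$ cells, such that

$$b(X(b))\ge\tfrac12\qquad\text{and}\qquad O^+(b,X(b))\le\omega.$$

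The condition does not involve the rewards, and our algorithms do not need to know the masks. Here are three ways it can hold.

1. *No short cycles.* Some component of the state is always known to the agent and cannot repeat a value in fewer than $m$ steps. With singleton cells, let the mask be the set of states sharing the current value. Then $\omega=\gamma^m/(1-\gamma^m)$.
2. *Sparse beliefs and noisy motion.* Every reachable belief has half its mass on $q$ states, and $\Pr(s'\mid s,a)\le p$ throughout. With singleton cells, $\omega=qp\gamma H$.
3. *Any POMDP with a clock.* Append the time modulo $m$ to the state, and let the cells be the clock values. The noise is then a periodic table of $mA$ action rewards. Here $q=1$ and $\omega=\gamma^m/(1-\gamma^m)$, whatever the original dynamics.

## 3 SAMPLING-BASED ALGORITHMS

Our basic subroutine evaluates a *decision tree*. A node of height 0 has a known value in $[0,1]$. A node of height $r\ge1$ has between one and $A$ options, each a sampler that returns a node of height $r-1$. Its value is the largest expected child value among its options.

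The following lemma is multilevel Monte Carlo [Giles, 2008], applied recursively as in [Syed and Wang, 2023, Beck et al., 2025]. The idea is theirs. We include a proof to fix the dependence on $r$ and $A$.

**Lemma 1.** *There is an absolute constant $c$ such that, for $\delta,\nu,\beta\in(0,1]$ and $K_\delta=c\,\delta^{-2}A\log(2A)$, the value of a node of height $r$ can be estimated within $\nu$, with probability at least $1-\beta$, using at most $cK_\delta^r\nu^{-2-\delta}\log(2/\beta)$ sampler calls.*

*Proof.* We construct, by induction on $r$, an estimate in $[0,1]$ with root mean square error at most $\nu$ and cost at most $K_\delta^r\nu^{-2-\delta}$. A median of $O(\log(2/\beta))$ such estimates at accuracy $\nu/2$ then proves the lemma. Height 0 is trivial.

Fix an option. Put $\nu'=\nu/4$ and choose $J$ with $\nu'/4<2^{-J}\le\nu'/2$. Let $\hat v_l(y)$ be the inductive estimate for a sampled child $y$ at accuracy $2^{-l}$. Set $Y_0=\hat v_0(y)$ and $Y_l=\hat v_l(y)-\hat v_{l-1}(y)$, so that $EY_l^2\le9\cdot4^{-l}$. For $0\le l\le J$, average $N_l$ independent copies of $Y_l$, where

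$$N_l=\Big\lceil\frac{18\cdot4^{-l}}{\nu'^2w_l}\Big\rceil,\qquad w_l=(1-2^{-\delta/2})\,2^{-(J-l)\delta/2}.$$

Since $\sum_l w_l\le1$, the sum of these averages has variance at most $\nu'^2/2$. Its bias is at most $\nu'/2$. Each copy of $Y_l$ costs at most $3K_\delta^{r-1}2^{l(2+\delta)}$, and the quantity inside each ceiling exceeds 1. Summing a geometric series gives total cost $O(\delta^{-2}K_\delta^{r-1}\nu^{-2-\delta})$.

Let $j=\lceil\log_2A\rceil+1$, and for each option take the median of $2j-1$ independent repetitions. By Chebyshev's inequality, the largest error among the options exceeds $u$ with probability at most $A(4\nu'^2/u^2)^j\le(8\nu'^2/u^2)^j$. Its mean square is therefore at most $16\nu'^2=\nu^2$. Return the largest median, clipped to $[0,1]$. The cost is at most $K_\delta^r\nu^{-2-\delta}$ if $c$ is large enough. $\square$

Truncate a POMDP at the least depth $D$ with $\gamma^D\le\nu/2$, and apply Lemma 1 with $\delta=1$. This estimates any $Q^*(b,a)$ within $\nu$, with failure probability $\beta$, using at most

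$$C_{A,\gamma}\,\nu^{-\kappa}\log(2/\beta)\ \text{ calls},\qquad\text{where }\ \kappa=3+\frac{\log K_1}{\log(1/\gamma)}.\tag{2}$$

We call this the *coarse estimator*. We will use it at low accuracy to settle nearly all decisions, and spend high accuracy only on the few that remain.

### 3.1 NEAR TIES ARE RARE

Fix $\delta\in(0,1]$ and define, in order,

$$\delta_0=\frac\delta4,\qquad\lambda=\frac{\delta_0}{2\kappa},\qquad k=\Big\lceil\frac1\lambda\Big(2+\frac{\log(2A)}{\log(1/\gamma)}\Big)\Big\rceil,\qquad L=\Big\lceil\frac{4k\log K_{\delta_0}}{\delta_0\log(1/\gamma)}\Big\rceil,$$

$$B=17H,\qquad\xi=\frac{B^{-k}}{16},\qquad\phi=\Big(\frac{\gamma^L}2\Big)^{L/k},\qquad\omega_0=\frac{\phi\,\xi\,\gamma^L}{L^2}.\tag{3}$$

These depend only on $A$, $\gamma$ and $\delta$, as do all constants written $C$ below. **For the rest of §3, the POMDP has return occupancy at most $\omega_0$, with masks of size $q$.** Note that $\omega_0\le\xi$.

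A belief is an *$\eta$-tie* if two distinct actions have $Q^*$ values within $\eta$ of each other. The isolation lemma [Mulmuley et al., 1987, Beier and Vöcking, 2006] shows that a single tie is unlikely in a randomly weighted discrete problem. We need a product bound for several ties whose values depend on the same weights.

**Lemma 2.** *Let $b_1,\dots,b_k$ be fixed reachable beliefs such that $O(b_i,X(b_j))\le\xi$ whenever $j<i$. The probability that all of them are $\eta$-ties is at most $(C_1q\eta/\sigma)^k$, where $C_1=27A^2HkB^k$.*

*Proof.* Fix distinct actions $a_i,a_i'$ for each $i$. There are at most $A^{2k}$ choices. For any real vector $\theta$, put

$$G_i(\theta)=H\big(Q^*_\theta(b_i,a_i)-Q^*_\theta(b_i,a_i')\big).$$

Let $\mathcal E$ be the set of $\theta$ in the noise cube with $|G_i(\theta)|\le H\eta$ for all $i$. Write $X_j=X(b_j)$, and let $v_j$ be the indicator vector of the coordinates $(\text{cell},a_j)$ whose cell lies in $X_j$.

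Consider adding $\sum_jx_jv_j$ to $\theta$. For a fixed policy, $HJ^\pi(b_i)$ changes by $\sum_jx_jo_j$, where $o_j$ is the expected discounted number of times that $a_j$ is taken in $X_j$. We have $0\le o_j\le\xi$ for $j<i$, and $0\le o_j\le H$ for $j>i$. The first step contributes $b_i(X_i)$ to $o_i$ if the policy begins with $a_i$, and nothing otherwise. Later steps contribute at most $\xi$. These bounds hold for every policy, so they pass to the suprema:

$$\Big|G_i\Big(\theta+\sum_jx_jv_j\Big)-G_i(\theta)\Big|\ \ge\ \tfrac12|x_i|-2\xi\sum_{j\le i}|x_j|-2H\sum_{j>i}|x_j|.\tag{4}$$

Choose $i$ to maximize $B^i|x_i|$. The two sums in (4) are then at most $B^k|x_i|$ and $|x_i|/(B-1)$. So the right side is at least $|x_i|/4\ge B^{-k}\|x\|_\infty/4$. Hence, if $\theta$ and $\theta+\sum_jx_jv_j$ both lie in $\mathcal E$, then $\|x\|_\infty\le8HB^k\eta$.

Put $\zeta=9HB^k\eta$ and $N=\lceil\sigma/(\zeta kq)\rceil$. The $N^k$ translates

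$$\mathcal E+\zeta\sum_jn_jv_j,\qquad n\in\{0,\dots,N-1\}^k,$$

are pairwise disjoint. A coordinate $u$ that appears in $d_u$ of the vectors $v_j$ moves by at most $d_u\sigma/(kq)$, and $\sum_ud_u\le kq$. The translates thus lie in a box whose volume, relative to the cube, is at most $\prod_u(1+d_u/(kq))\le3$. So $\Pr(\mathcal E)\le3(\zeta kq/\sigma)^k$. Summing over the choices of actions finishes the proof. $\square$

**Theorem 1.** *Let $n$ be a positive multiple of $L$, and let $\eta_n=\sigma\gamma^{\lambda n}/(C_1Lq)$. With probability at least $1-\gamma^n$ over $\theta$, every policy $\pi$ satisfies*

$$\Pr{}^\pi\big(\text{more than }2kn/L\text{ of }b_0,\dots,b_{n-1}\text{ are }\eta_n\text{-ties}\big)\le2\gamma^n.\tag{5}$$

*In particular, $\pi$ may depend on $\theta$.*

*Proof.* Divide the times into $n/L$ consecutive blocks of length $L$. A block of a history is *clean* if $O(b_t,X(b_u))\le\xi$ for all times $u<t$ in the block, and *dirty* otherwise. This classification does not depend on $\theta$.

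We first count dirty blocks. Starting from time $u$, one can follow $\pi$ until time $t$ and then maximize the occupancy of $X(b_u)$. Therefore

$$\gamma^{t-u}E^\pi\big[O(b_t,X(b_u))\ \big|\ \text{history to time }u\big]\le O^+(b_u,X(b_u))\le\omega_0.$$

By Markov's inequality, a block is dirty with probability at most $L^2\omega_0\gamma^{-L}/\xi=\phi$, given the history to its start. So the probability of at least $kn/L^2$ dirty blocks is at most $2^{n/L}\phi^{kn/L^2}=\gamma^n$. Outside this event, dirty blocks cover at most $kn/L$ times.

Now consider clean blocks. Give each history $h$ of length $n$ the weight $w(h)=\prod_t\Pr(z_t\mid b_t,a_t)$. Every policy produces $h$ with probability at most $w(h)$, and the weights sum to $A^n$. Let $W(\theta)$ be the total weight of histories that have a clean block containing at least $k$ $\eta_n$-ties. Lemma 2 applies to any $k$ times in a clean block, so

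$$E_\theta W\le A^n\,\frac nL\,L^k\Big(\frac{C_1q\eta_n}\sigma\Big)^k\le(2A\gamma^{\lambda k})^n\le\gamma^{2n}.$$

Thus $W\le\gamma^n$ with probability at least $1-\gamma^n$. For such $\theta$, under every policy, the clean blocks contain at most $kn/L$ ties except with probability $\gamma^n$. Adding the two counts gives (5). $\square$

Weighting by probability is essential to this bound. A count of reachable histories would replace $A^n$ by $(A|\mathcal Z|)^n$, and it could not discard the unlikely histories in which many blocks are dirty.

### 3.2 ESTIMATING THE VALUE

Given $\epsilon\in(0,1)$, let $T$ be the least multiple of $L$ with $\gamma^T\le\epsilon/(40H)$. Put $\eta=\eta_{2T}$ and $M=4kT/L$. Call $\theta$ *good* if (5) holds for every policy with $n=2T$.

Alg. 1 simulates forward until it meets a decision that the coarse estimator cannot settle. Alg. 2 treats each such stretch as one edge of a decision tree. All estimates use fresh randomness.

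---

**Algorithm 1.** $\text{advance}(b,a,t,g)$.

1. Call the simulator at $(b,a)$. Add $(1-\gamma)\gamma^tR(b,a)$ to $g$, replace $b$ by the sampled successor, and increment $t$.
2. If $t=T$, return a finished node carrying $g$.
3. Use the coarse estimator on every action at $b$, with accuracy $\eta/4$ and failure probability $\gamma^T/(AT)$. Keep the actions whose estimates are within $\eta/2$ of the largest.
4. If only one action is kept, assign it to $a$ and go to step 1.
5. Return a node carrying $g$, with an option $\text{advance}(b,a',t,g)$ for each kept action $a'$.

---

**Algorithm 2.** $\text{estimate}(b,a,\nu)$.

1. Consider the tree of height $M+1$ whose root has the single option $\text{advance}(b,a,0,0)$. A finished node has one option, which returns a copy of it. A node of height 0 has value $g$.
2. Apply Lemma 1 to the root with parameter $\delta_0$, accuracy $\nu/2$, and failure probability $\gamma^{2T}/A$.

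---

For a history $h$ of length at most $T$, let $\operatorname{risk}(h)$ be the largest probability, over policies continuing from $h$, that more than $M$ of $b_0,\dots,b_{2T-1}$ are $\eta$-ties. Call $h$ *typical* if $\operatorname{risk}(h)\le\gamma^T$.

**Lemma 3.** *Let $6\gamma^T\le\nu\le1$.*

*(a) Alg. 2 makes at most $C(q/\sigma)^\kappa\epsilon^{-2\delta_0}\nu^{-2-\delta_0}\log^3(2/\epsilon)$ simulator calls.*

*(b) If $b$ is the belief after a typical history, the output is within $\nu$ of $Q^*(b,a)$ with probability at least $1-\gamma^{2T}/A$.*

*(c) If $\theta$ is good, the empty history is typical. Moreover, under any policy and for each $t\le T$, the history at time $t$ is typical with probability at least $1-2\gamma^T$.*

*Proof.* (a) Each run of Alg. 1 takes at most $T$ steps and makes at most $AT$ coarse estimates. By (2), it costs at most $CT^2\eta^{-\kappa}$. Lemma 1 uses at most $CTK_{\delta_0}^M\nu^{-2-\delta_0}$ runs. The choices of $\lambda$ and $L$ give

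$$\eta^{-\kappa}=(C_1Lq/\sigma)^\kappa\gamma^{-\delta_0T},\qquad K_{\delta_0}^M\le\gamma^{-\delta_0T}.$$

The claim follows because $\gamma^{-T}\le C/\epsilon$.

(b) Let $v$ be the value of the tree. A strategy in the tree is a randomized POMDP policy that begins with $a$ and stops collecting reward at some point. Rewards are nonnegative, so $v\le Q^*(b,a)$.

For a lower bound, take $a$ and then follow an optimal policy for as long as its action is kept. With probability at least $1-\gamma^T$, all coarse estimates along this policy's trajectory are accurate. In that case every optimal action is kept, and two actions are kept only at an $\eta$-tie. Because the history is typical, the policy meets more than $M$ ties with probability at most $\gamma^T$. Outside these two events the strategy collects the policy's first $T$ rewards. The remaining rewards are worth at most $\gamma^T$. Hence $v\ge Q^*(b,a)-3\gamma^T\ge Q^*(b,a)-\nu/2$, and Lemma 1 gives the claim.

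(c) Apply (5) to the policy that follows $\pi$ until time $t$ and then attains the risk. This gives $E^\pi\operatorname{risk}(h_t)\le2\gamma^{2T}$. For $t=0$ this is at most $\gamma^T$. For general $t$, use Markov's inequality. $\square$

**Theorem 2.** *Suppose a POMDP has return occupancy at most $\omega_0(A,\gamma,\delta)$, with masks of size $q$, and reward noise of width $\sigma$. For every $\epsilon\in(0,1)$, its optimal value $V^*(b_0)$ can be estimated within $\epsilon$ using at most*

$$C\,(q/\sigma)^\kappa\,\epsilon^{-2-\delta}$$

*simulator calls, with probability at least $1-\epsilon$ over the noise and the sampling. Moreover, for almost every fixed $\theta$, the same guarantee holds over the sampling alone for all sufficiently small $\epsilon$.*

*Proof.* Return $\max_a\text{estimate}(b_0,a,\epsilon)$. The cost follows from Lemma 3(a), since $3\delta_0<\delta$. By Theorem 1, $\theta$ is good with probability at least $1-\gamma^{2T}$. For good $\theta$, all $A$ estimates are accurate with probability at least $1-\gamma^{2T}$. The total failure probability is at most $2\gamma^{2T}\le\epsilon$.

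Whether $\theta$ is good depends on $\epsilon$ only through $T$, and $\sum_T\gamma^{2T}<\infty$. By the Borel–Cantelli lemma, almost every $\theta$ is good for all large $T$. $\square$

### 3.3 SELECTING ACTIONS

An agent needs an accurate estimate only when its two best actions are close, and a mistake between close actions costs little. This is the action-gap effect of [Farahmand, 2011], where the distribution of gaps is assumed. Here we derive it from convexity in the rewards.

Let $U_l$ be the set of reachable beliefs at which at least two actions have gap at most $4\cdot2^{-l}$. Write $\mu^\pi(U)=(1-\gamma)\sum_t\gamma^t\Pr^\pi(b_t\in U)$ for the normalized discounted occupancy of a set of beliefs.

**Lemma 4.** *For almost every $\theta$ there is a constant $C_\theta$, which may depend on the POMDP, such that for every $l\ge1$ and every policy $\pi$,*

$$\mu^\pi(U_l)\le C_\theta\,l^22^{-l}+\frac{2^l}{4H}\operatorname{Reg}(\pi).\tag{6}$$

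*Proof.* For each mask $X$ and action $a$, let $v_{X,a}$ be the indicator vector used in Lemma 2. Let $N$ be the number of these vectors. Put $\tau=4\cdot2^{-l}$ and $\zeta_l=16NH\tau$.

Suppose $\pi$ takes action $a$ at $b\in U_l$. Some $a'\ne a$ has gap at most $\tau$. Subtract $\zeta_lv_{X(b),a}$ from $\theta$. This lowers $Q^*(b,a)$ by at least $\zeta_l/(2H)$ and lowers $Q^*(b,a')$ by at most $\omega_0\zeta_l/H$. The new gap of $a$ is thus at least $\zeta_l/(4H)-\tau\ge\zeta_l/(8H)$. Holding $\pi$ fixed and applying (1) to each shifted reward gives

$$\sum_v\operatorname{Reg}_{\theta-\zeta_lv}(\pi)\ge\frac{\zeta_l}8\,\mu^\pi(U_l).\tag{7}$$

The function $F(\theta)=V^*_\theta(b_0)$ is convex. Define

$$\Delta_l(\theta)=\sum_v\big[F(\theta+\zeta_lv)+F(\theta-\zeta_lv)-2F(\theta)\big]\ge0.$$

Regret is nonnegative, and $J^\pi(b_0)$ is affine in $\theta$. So the left side of (7) is at most

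$$\sum_v\big[\operatorname{Reg}_{\theta-\zeta_lv}(\pi)+\operatorname{Reg}_{\theta+\zeta_lv}(\pi)\big]=\Delta_l(\theta)+2N\operatorname{Reg}_\theta(\pi).\tag{8}$$

Each term of $\Delta_l$ equals $f(\theta)-f(\theta-\zeta_lv)$, where $f(\theta)=F(\theta+\zeta_lv)-F(\theta)\in[0,\zeta_l]$. The laws of $\theta$ and $\theta-\zeta_lv$ are within total variation distance $q\zeta_l/\sigma$. Hence $E\Delta_l\le Nq\zeta_l^2/\sigma$. It follows that $\sum_l\Delta_l/(l\zeta_l)^2$ is almost surely finite, so $\Delta_l=O(l^2\zeta_l^2)$. Combining this with (7) and (8) gives (6). $\square$

Let $l_*$ be the least positive integer with $2^{-l_*}\le\sqrt\epsilon/\log^2(1/\epsilon)$. The policy runs Alg. 3 at every step.

---

**Algorithm 3.** $\text{act}(b)$. For $l=1,\dots,l_*$:

1. Compute $\text{estimate}(b,a,2^{-l})$ for every action $a$.
2. If the leading estimate exceeds all others by more than $2\cdot2^{-l}$, or if $l=l_*$, return the leading action.

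---

**Theorem 3.** *Fix a POMDP with return occupancy at most $\omega_0(A,\gamma,\delta)$. For almost every $\theta$ and all sufficiently small $\epsilon$, the policy of Alg. 3 has regret at most $\epsilon$. If it makes $c_t$ simulator calls at time $t$, then*

$$(1-\gamma)\sum_t\gamma^tE[c_t]=O(\epsilon^{-1/2-\delta}),$$

*with a constant that may depend on the POMDP and on $\theta$.*

*Proof.* Take $\theta$ that satisfies Lemma 4 and is good for all small $\epsilon$. Call a step *faulty* if $t>T$, the history is not typical, or one of its estimates is inaccurate. By Lemma 3, faulty steps have normalized discounted occupancy at most $\gamma^T+2\gamma^T+l_*\gamma^{2T}\le4\gamma^T$ for small $\epsilon$.

Consider any other step. If the lead at level $l$ exceeds $2\cdot2^{-l}$, the leading action is optimal. Otherwise $b\in U_l$, and the leading action has gap at most $2\cdot2^{-l}$. By (1) and (6),

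$$\operatorname{Reg}(\pi)\le H\big[2\cdot2^{-l_*}\mu^\pi(U_{l_*})+4\gamma^T\big]\le2HC_\theta\,l_*^24^{-l_*}+\tfrac12\operatorname{Reg}(\pi)+\frac\epsilon{10}.$$

The first term on the right is $o(\epsilon)$, so $\operatorname{Reg}(\pi)\le\epsilon$ for small $\epsilon$.

Substituting this into (6) gives $\mu^\pi(U_l)=\tilde O(2^{-l})$ for $l\le l_*$, where $\tilde O$ hides powers of $\log(1/\epsilon)$. Level $l+1$ runs only at a faulty step or at a belief in $U_l$. By Lemma 3(a), the discounted average cost is

$$\sum_{l\le l_*}\tilde O\big(2^{-l}\,\epsilon^{-2\delta_0}\,2^{l(2+\delta_0)}\big)=\tilde O\big(\epsilon^{-1/2-5\delta_0/2}\big)=O(\epsilon^{-1/2-\delta}).\qquad\square$$

### 3.4 IMPLICATIONS FOR ALGORITHM DESIGN

Since $1/\log(1/\gamma)\le H$, the definitions in (3) show that a clock period polynomial in $H$, $\log A$ and $1/\delta$ brings the return occupancy below $\omega_0$. With such a clock and periodic action noise, Theorems 2 and 3 apply to *every* POMDP. The number of random parameters, and the number of calls in Theorem 2, are then independent of $|\mathcal S|$ and $|\mathcal Z|$.

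The analysis suggests keeping two accuracies separate. A planner can discard actions at a coarse accuracy, here proportional to $\epsilon^{\delta/(4\kappa)}$, and still leave only a small fraction of the decisions open on almost all trajectories. High accuracy is then mostly a matter of averaging over observations.

These are asymptotic results. The constants are very large, and $\omega_0$ is exponentially small in the horizon. The guarantees concern the perturbed POMDP, whose value may differ from the original by up to $\sigma$. Problems in which the agent can stay in place do not meet Definition 1 with small $\omega$ unless a clock is added.

## 4 LIMITS ON FURTHER IMPROVEMENT

### 4.1 PLANNERS THAT USE A SIMULATOR

In this subsection the planner knows $\theta$, but it learns the rest of the reward only through simulator calls.

**Theorem 4.** *Fix a clock period $m$, and let the cells be the clock values. Consider a planner with a fixed budget of calls that, for every such POMDP, estimates $V^*(b_0)$ within $\epsilon$ with probability at least $2/3$ over the noise and the sampling.*

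*(a) If $16\epsilon\le\sigma\le\gamma/4$, the budget is $\Omega(\sigma^{2-\kappa_0}\epsilon^{-2})$, however large $m$ is.*

*(b) If $A=2$ and $\sigma=1/8$, the budget is $\Omega(\epsilon^{-\kappa_0/(m+1)})$ as $\epsilon\to0$.*

*The implied constants depend only on $A$ and $\gamma$.*

*Proof.* Both parts use a fully observable problem with a parameter $\tau\le\gamma/4$. Let $D\ge0$ be the largest integer with $\gamma^{D+1}\ge4\tau$, and put $n=A^D=\Omega(\tau^{-\kappa_0})$.

The first step leads to a uniformly random one of many *contexts*. Each context is a deterministic $A$-ary tree of depth $D$, whose leaves are absorbing apart from the clock. Each context is independently *marked* with probability $p\in[1/2,3/4]$. In a marked context, one uniformly random leaf pays an extra $1/2$ per step. Reaching it adds $\gamma^{D+1}/2\ge2\tau$ to the return.

As the number of contexts grows, $V^*(b_0)$ converges in probability to $v+pu$. Here $u$ is the mean gain from marking a context, and neither $v$ nor $u$ depends on $p$. So if $0<\Delta\le1/4$ and $u\Delta\ge4\epsilon$, the planner distinguishes $p=1/2$ from $p=1/2+\Delta$ with constant advantage.

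Only the first call at a leaf, in a context whose paying leaf has not been found, carries information about $p$. After $j$ failures in that context, such a call succeeds with probability $r_p=p/(n-pj)$. We have $|\partial r_p/\partial p|\le16/n$ and $1/(2n)\le r_{1/2}\le1/2$. The call therefore contributes relative entropy at most

$$\frac{(16\Delta/n)^2}{r_{1/2}(1-r_{1/2})}\le\frac{1024\,\Delta^2}{n}.$$

By the chain rule and Pinsker's inequality, the budget is $\Omega(n/\Delta^2)$.

For (a), let all other base rewards be zero and take $\tau=\sigma$. The noise contributes between 0 and $\sigma$ to any return, so $u\ge\sigma$. Take $\Delta=4\epsilon/\sigma$.

For (b), give each context an independent uniform vector $y\in[0,1/4]^m$, which may be revealed to the planner. At clock value $i$, the two actions have base rewards $y_i$ and $1/8$. For every $\theta$, with probability at least $(4\tau)^m$, the two perturbed rewards are within $\tau$ of each other at all clock values. Marking such a context gains at least $\tau$, and marking never lowers the value of a context. So $u\ge4\tau^{m+1}$. Take $\Delta=1/4$ and $\tau=(4\epsilon)^{1/(m+1)}$. $\square$

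Part (a) shows that Theorem 2 has the right form. Its exponent of $1/\epsilon$ is within $\delta$ of optimal. Its exponent of $1/\sigma$ matches the lower bound up to a factor that tends to 1 as $A\to\infty$. Part (b) shows that shared reward noise is not enough without a bound on return occupancy: keeping the exponent bounded as $\gamma\to1$ requires a period $m=\Omega(H)$.

### 4.2 POINT-BASED LOWER BOUNDS

A point-based backup creates an $\alpha$ vector by choosing an action and, for each observation, an existing vector. Suppose the initial vectors are bounded above by the values of single-action policies, as in [Smith and Simmons, 2005]. By induction, each vector obtained in $N$ backups is bounded above by the value of a deterministic finite-state controller with at most $N+A$ nodes. A lower bound on controller size therefore bounds the number of backups needed to reach $\max_\alpha\alpha\cdot b_0\ge V^*(b_0)-\epsilon$, however the beliefs are selected.

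**Theorem 5.** *For all $d,m\ge1$ there is a POMDP with $16dm$ states, two actions, $\gamma=1/2$ and a clock of period $m$, with the following property. For every perturbation of the individual rewards by amounts in $[0,1/16]$, a deterministic controller with regret at most $\epsilon$ has $\Omega(\epsilon^{-d/6})$ nodes as $\epsilon\to0$. The implied constant depends only on $d$.*

*Proof.* Besides the clock, the state consists of one of four phases, an index $i\in\{1,\dots,d\}$, and two bits $x,y$. Initially the phase is 1, the index is uniform, and $x=y=0$. Actions do not affect the dynamics.

- In phase 1, with probability $1/2$ the agent observes $i$ and phase 2 begins. Otherwise it observes a uniform word $w\in\{0,1\}^d$, and a hidden fair coin decides whether $w_i$ is copied into $x$.
- In phase 2, with probability $1/2$ the agent is told that phase 3 begins. Otherwise it observes a uniform bit, and a hidden fair coin decides whether that bit is copied into $y$.
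- Phase 3 lasts one step. The two actions have base rewards $(1+x)/4$ and $3y/4$.
- Phase 4 is absorbing. Base rewards are zero outside phase 3.

On reaching phase 3, the bits $x$ and $y$ are conditionally independent. Let their means be $p$ and $r$. The binary digits of $p$ are the observed values of $w_i$ in reverse order, and those of $r$ are the observed phase 2 bits in reverse order.

For a given index and time, the difference between the expected rewards of the two actions is

$$f(p,r)=\frac{1+p-3r}{4}+e(p,r),$$

where $e$ is a bilinear interpolation of four numbers in $[-1/16,1/16]$. Thus $\partial f/\partial p\ge1/8$, $|\partial f/\partial r|\le1$, and $f(p,0)>0>f(p,1)$.

Suppose the controller has at most $2^{dt-1}$ nodes. Among the $2^{dt}$ sequences of $t$ words, there are at least $2^{dt-2}$ disjoint pairs whose members reach the same node. The members of a pair differ in some coordinate $i$, giving means $p\ge p'+2^{-t}$. So $f(p,r)-f(p',r)\ge2^{-t-3}$ for all $r$.

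The average of $f(p,\cdot)$ and $f(p',\cdot)$ has a zero in $(0,1)$. Round this zero down to a multiple $r$ of $2^{-t-5}$. Then

$$f(p,r)\ge2^{-t-5},\qquad f(p',r)\le-2^{-t-5}.$$

Extend both sequences with the observation $i$, the $t+5$ bits that encode $r$, and the start of phase 3. The controller takes the same action after both histories, so it is wrong after one of them.

That history has length $2t+7$ and probability $2^{-dt-3t-12}/d$. The mistake has discounted gap at least $(1-\gamma)\gamma^{2t+7}2^{-t-5}=2^{-3t-13}$. Summing over the pairs in (1), the regret is at least $2^{-6t-27}/d$. Choose the largest $t$ for which this exceeds $\epsilon$. A controller with regret at most $\epsilon$ then has more than $2^{dt-1}=\Omega(\epsilon^{-d/6})$ nodes. $\square$

Choose $m$ large enough for Theorems 2 and 3, with singleton cells. This choice does not depend on $d$. For almost every reward in an open set, the same POMDP can then be evaluated with exponent $2+\delta$ and controlled with exponent $1/2+\delta$, while its $\alpha$ vector lower bound needs an exponent proportional to $|\mathcal S|$. No weighting of belief points, by occupancy or otherwise, can close this gap.

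## 5 CONCLUSION

We showed that POMDPs with low return occupancy can be solved at nearly the Monte Carlo rate for almost every reward function. The exponent of $1/\epsilon$ does not grow with the dimension of the belief space or with the horizon. The reason is that finitely many random rewards leave few near ties on the histories that carry appreciable probability. We also showed that the exponent is nearly optimal for planners that use a simulator, and that $\alpha$ vector lower bounds cannot match it in general.

We have not determined the largest admissible return occupancy, or whether $\delta$ can be removed. It also remains open whether the occupancy condition is needed when the transition and observation probabilities are generic as well as the rewards.

## References

- A. Asadi, K. Chatterjee, and R. Luo (2026). Algorithms with smoothed polynomial-time complexity for deterministic discounted-sum and mean-payoff games. arXiv:2610.14150.
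- C. Beck, A. Jentzen, K. Kleinberg, and T. Kruse (2025). Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. *Applied Mathematics & Optimization*, 91:26.
- R. Beier and B. Vöcking (2006). Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 35(4).
- S. Bubeck and R. Munos (2010). Open loop optimistic planning. *COLT*.
- M. Christ and M. Yannakakis (2023). The smoothed complexity of policy iteration for Markov decision processes. *STOC*.
- A. Farahmand (2011). Action-gap phenomenon in reinforcement learning. *NIPS*.
- M. Giles (2008). Multilevel Monte Carlo path simulation. *Operations Research*, 56(3).
- N. Golowich, A. Moitra, and D. Rohatgi (2022). Planning in observable POMDPs in quasipolynomial time. arXiv:2201.04735.
- J.-B. Grill, M. Valko, and R. Munos (2016). Blazing the trails before beating the path: Sample-efficient Monte-Carlo planning. *NIPS*.
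- J.-B. Grill, O. Darwiche Domingues, P. Ménard, R. Munos, and M. Valko (2019). Planning in entropy-regularized Markov decision processes and games. *NeurIPS*.
- D. Hsu, W. S. Lee, and N. Rong (2007). What makes some POMDP problems easy to approximate? *NIPS*.
- M. Kearns, Y. Mansour, and A. Ng (2002). A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 49.
- B. Loff and M. Skomra (2024). Smoothed analysis of deterministic discounted and mean-payoff games. *ICALP*.
- B. Loff and M. Skomra (2026). Smoothed analysis of policy iteration and value iteration for deterministic discounted and mean-payoff games played on any graph. arXiv:2610.22149.
- K. Mulmuley, U. Vazirani, and V. Vazirani (1987). Matching is as easy as matrix inversion. *Combinatorica*, 7(1).
- J. Pineau, G. Gordon, and S. Thrun (2003). Point-based value iteration: An anytime algorithm for POMDPs. *IJCAI*.
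- T. Smith and R. Simmons (2005). Point-based POMDP algorithms: Improved analysis and implementation. *UAI*. arXiv:1207.1412.
- D. Spielman and S.-H. Teng (2004). Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51(3).
- Y. Syed and G. Wang (2023). Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. *ICML*.
- The cost of solving a discounted Bellman equation at one state (2026). arXiv:2612.24076.
- When does noise make optimal planning easier? (2026). arXiv:2612.32437.
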